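# Equalized Odds Can Be Easier to Learn than AUC: A Cryptographic Separation for Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider learning under equalized odds with $k$ equally weighted groups, each with far fewer examples than the dimension $d$. One unknown linear score ranks every group optimally, but each group has its own feature distribution and its own monotone link. Suppose that each link is Lipschitz relative to the range of the score in its group, and that base rates are bounded away from 0 and 1. We give a polynomial-time procedure which approaches the loss of the Bayes-optimal equalized odds classifier and approximately equalizes error rates on all but a small fraction of the groups. For fixed accuracy and regularity, it needs logarithmically many examples per group and $\tilde O(d+k)$ in total.

We then show that the same model is intractable without the fairness constraint, assuming subexponential hardness of Learning with Errors and quasi-polynomially secure local pseudorandom generators. Even with $2^{(\log d)^{0.99}}$ examples in each of polynomially many groups, no efficient learner has accuracy or AUC noticeably better than chance, although almost every group is noiseless. Under the same assumptions, equalized odds itself becomes intractable if the Lipschitz condition is removed.

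## 1 Introduction

The standard way to learn an equalized odds classifier is to learn a good score and then choose randomized thresholds for each group [20]. Brown [9] studies the consistency of this approach by bounding its regret in terms of the AUC regrets of the groups, and these in terms of surrogate regrets. His procedure trains each group separately, and he observes that consistency does not require transfer between groups. He leaves open whether rates of convergence to the best fair classifier can be obtained efficiently on a restricted domain.

Separate training is unavailable when groups are many and small, as happens when they are defined by intersecting several attributes. Data must then be pooled [15]. The most favorable case is that one linear score is optimal for everyone, and only its relation to the outcome probability varies. An example is logistic regression with a shared weight vector and a slope and intercept for each group:

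$$\Pr[Y=1\mid X=x,A=a]=\frac{1}{1+e^{-(\alpha_a\langle w,x\rangle+\beta_a)}},\qquad \alpha_a\ge 0. \tag{1}$$

We study a class containing (1) with bounded logits. Statistically, a few examples per group suffice once there are enough groups. We show that the computational picture depends on whether the classifier has to be fair.

- **Equalized odds is tractable (Theorem 3).** Suppose that base rates are bounded away from 0 and 1. With $m$ examples per group, where $m$ need only be logarithmic, a polynomial-time procedure brings all but $\tilde O(d/m)$ groups close to a common, nearly optimal pair of error rates. This many exceptions are unavoidable, up to logarithms and factors depending on accuracy and regularity.
- **Accuracy, AUC and surrogate losses are not (Theorem 4).** Under two cryptographic assumptions, no efficient learner noticeably beats chance with $2^{(\log d)^{1-\zeta}}$ examples per group, for any fixed $\zeta>0$ and any polynomial number of groups. The learner may output any efficiently computable hypothesis.
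- **Regularity of the links is needed (Theorem 5).** For arbitrary monotone links and the same group size, the same assumptions rule out equalized odds regret below $(\log d)^{-2}$.

Thus the per-group regrets in the usual analysis cannot be driven to zero efficiently on this model, while the fair classifier they are meant to certify can be learned. The reason is that the equalized odds benchmark is set by the least predictable groups. An unconstrained learner cannot tell a group with no signal left from a group whose signal it has not yet found. A fair learner knows that every group which misses a feasible target has signal left.

Earlier computational results point the other way. Woodworth et al. [27] show that equalized odds can make convex loss minimization over linear predictors intractable, and Agarwal et al. [1] reduce fair learning to an unconstrained oracle. Our model is closely related to Manski's binary panel model [24], and the statistical benefits of pooling small tasks are well understood [4, 8]. For one group with bounded norms and a Lipschitz link, the Isotron [22] is efficient. Our procedure combines its key inequality with the alternation of calibration and residual fitting from [19]. We pool groups through a linear program in which each group has its own unknown scale.

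The closest precedent for the separation concerns halfspaces with Massart noise. There the worst-case noise rate is efficiently attainable [10, 13], but the optimal error is not [14]. In those hard instances the noise varies from point to point, and the outcome probability is not monotone in the score. We need it to be exactly monotone in every group, while the learner sees many independent examples from each. Achieving this is the main technical step.

## 2 Preliminaries

### 2.1 Equalized Odds

A distribution $D$ over $(X,Y,A)$ has $Y\in\{0,1\}$, $A$ uniform on $[k]$, and $X\in\mathbb Q^d$ of bounded bit length. The bit length affects running times only. Write $\eta_a(x)=\Pr[Y=1\mid X=x,A=a]$, $p_a=\Pr[Y=1\mid A=a]$ and $p=\Pr[Y=1]$. The learner receives $m$ independent examples from each group and may use $A$ when predicting. Logarithms are to base 2.

**Definition 1** (Feasible Regions [20]). The *rates* of a randomized classifier in group $a$ are its pair $z=(z_0,z_1)$ of false and true positive rates. Let $H_a^*$ be the set of rates of all randomized classifiers. For a score $h$, let $H_a(h)$ be the convex hull of the rates of the classifiers $\mathbb I(h\ge\theta)$ and $\mathbb I(h<\theta)$, for $\theta\in\mathbb R$.

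Distances between rates are in the maximum norm. A classifier satisfies *equalized odds* if its rates are the same in all groups.

**Definition 2** (Cost-Sensitive Error). For $c\in[0,1]$, the error $\mathrm{er}[\hat Y]$ is the expected cost when false positives cost $c$ and false negatives cost $1-c$. A classifier with common rates $z$ has error
$$L(z)=c(1-p)z_0+(1-c)p(1-z_1).$$
The optimal equalized odds error is $\mathrm{er}^{\mathrm{EO},*}=\min\{L(z):z\in\bigcap_aH_a^*\}$. The *equalized odds regret* of $\hat Y$ is $\mathrm{er}[\hat Y]-\mathrm{er}^{\mathrm{EO},*}$.

### 2.2 AUC and Surrogate Losses

The AUC of a score in a group is the probability that it ranks a random positive example above a random negative one, with ties counting one half. Regrets are measured against the best of all scores.

**Theorem 1** (AUC Regret Bound [2]). For a $\lambda$-strongly proper composite loss $\ell$ and any score $f$,
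$$\mathrm{regret}_a^{\mathrm{AUC}}[f]\le\frac{\sqrt2}{p_a(1-p_a)\sqrt\lambda}\sqrt{\mathrm{regret}_a^{\ell}[f]}.$$

### 2.3 Groups with a Shared Index

**Definition 3** (Shared Index). $D$ has a *shared index* if there are $w\in\mathbb R^d$ and nondecreasing links $\phi_a:\mathbb R\to[0,1]$ with $\eta_a(x)=\phi_a(\langle w,x\rangle)$. For $G\ge1$, it is *$G$-regular* if, in each group, $\langle w,X\rangle$ lies in an interval $[\tau_a,\tau_a+\rho_a]$, with $\rho_a>0$, on which $\phi_a$ is $(G/\rho_a)$-Lipschitz.

The links and intervals are unknown. The scales $\rho_a$ may differ arbitrarily, and no norm bound is imposed on $w$ or $X$. Model (1) with logits in $[-B,B]$ is $\max(1,B/2)$-regular.

The unconstrained Bayes classifier has the form $\mathbb I(\langle w,x\rangle\ge\theta_a)$, a halfspace in dimension $d+k$. Empirical risk minimization therefore has regret $\tilde O\big(\sqrt{(d+k)/(km)}\big)$, and the obstacles in Section 4 are purely computational.

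### 2.4 Cryptographic Assumptions

These assumptions are used only in Section 4. Both are stated against circuits.

**Assumption 1** (Subexponential LWE [14, 25]). Let $s$ be uniform in $\{\pm1\}^n$. An LWE sample is $(u,\langle u,s\rangle+e \bmod 1)$, where $u$ is uniform in $(\mathbb R/\mathbb Z)^n$ and $e\sim N(0,n^{-2})$. For every $\beta\in(0,1)$, circuits of size $2^{O(n^\beta)}$ distinguish $2^{O(n^\beta)}$ such samples from uniform ones with advantage $2^{-\omega(n^\beta)}$.

Diakonikolas et al. [14, Section 2] derive this form from the usual subexponential hardness of LWE with polynomial modulus.

**Assumption 2** (Local Pseudorandom Generators). For some constant $\kappa$ and all large $r$, there is a map $\Gamma:\{0,1\}^r\to\{0,1\}^{r^2}$ with the following properties. Each output bit depends on at most $\kappa$ input bits. Circuits of size $2^{(\log r)^2}$ distinguish its output on a uniform seed from a uniform string with advantage at most $2^{-(\log r)^2}$.

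Goldreich's construction [18] is the standard candidate. By composition, the assumption follows from the subexponentially secure $\mathrm{NC}^0$ generators of polynomial stretch assumed in [21]. Local generators were used for other hardness of learning results in [12].

## 3 Regret Bounds for Equalized Odds with Small Groups

Throughout this section, $D$ is $G$-regular and $p_a\in[p_0,1-p_0]$ for all $a$. Fix $\varepsilon,\delta\in(0,1)$ and put
$$\gamma=\frac{(p_0\varepsilon)^2}{256\,G},\qquad T=\lceil\gamma^{-2}\rceil,\qquad m_0=\lfloor m/T\rfloor,\qquad \Lambda=\log(3km/\delta).$$
The letter $C$ denotes sufficiently large absolute constants.

### 3.1 Learning Procedure

We first describe how to reach a target pair of rates $z$. Split the examples of each group into $T$ batches of size $m_0$. Initially every group is active and has score $h_a\equiv1/2$. Each of $T$ rounds uses a new batch from each group. We write $\hat{\mathbb E}_a$ for the mean over that batch and $\mathbb E_a$ for the population mean.

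- **Retire.** If $z$ is within $3\varepsilon/4$ of the empirical version of $H_a(h_a)$, give group $a$ the corresponding mixture of thresholds and deactivate it.
- **Calibrate.** For each active group, look for a function $g=\pm\mathbb I(h_a\ge\theta)$ with $\hat{\mathbb E}_a[(Y-h_a)g]\ge2\gamma$. If there is one, call it $g_a$.
- **Pool.** Solve one linear program in $\hat w$ and $(\hat\tau_a,\hat\rho_a)_a$, with these constraints for every remaining active group:
$$\begin{gathered}\hat\rho_a\ge1,\qquad 0\le\langle\hat w,x\rangle-\hat\tau_a\le\hat\rho_a\ \text{ for all $x$ in its batch},\\ \hat{\mathbb E}_a\big[(Y-h_a)(\langle\hat w,X\rangle-\hat\tau_a)\big]\ge2\gamma\hat\rho_a.\end{gathered}\tag{2}$$
 Stop if it is infeasible. Otherwise choose, for each of these groups, $g_a=\mathbb I(\langle\hat w,\cdot\rangle\ge\theta_a)$ with $\hat{\mathbb E}_a[(Y-h_a)g_a]\ge2\gamma$.
- **Update.** For each active group, replace $h_a$ by $h_a+\gamma g_a$, clipped to $[0,1]$.

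The thresholds $\theta_a$ exist because, on the batch, $(\langle\hat w,x\rangle-\hat\tau_a)/\hat\rho_a$ lies in $[0,1]$ and is the average of its threshold functions. They are found by scanning the batch.

### 3.2 Groups That Miss a Feasible Target

The first lemma is the usual plug-in argument.

**Lemma 1.** For any score $h$, every point of $H_a^*$ is within $\mathbb E_a|\eta_a-h|/p_0$ of $H_a(h)$.

**Proof.** Both regions are compact and convex, so it suffices to compare their support functions in directions with $|\lambda_0|+|\lambda_1|\le1$. A classifier $f$ with rates $z$ has $\lambda_0z_0+\lambda_1z_1=\mathbb E_a[f\,q(\eta_a)]$, where
$$q(v)=\lambda_0\frac{1-v}{1-p_a}+\lambda_1\frac v{p_a}$$
is affine with slope at most $1/p_0$ in absolute value. The best classifier is $\mathbb I(q(\eta_a)>0)$. The classifier $\mathbb I(q(h)>0)$ has rates in $H_a(h)$. Wherever the two differ, the second loses $|q(\eta_a)|\le|q(\eta_a)-q(h)|\le|\eta_a-h|/p_0$. ∎

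Let $U_a=(\langle w,X\rangle-\tau_a)/\rho_a\in[0,1]$. The next lemma adapts an inequality from [22].

**Lemma 2.** Let $h$ take values in $[0,1]$, and suppose that $|\mathbb E_a[(Y-h)\mathbb I(h\ge\theta)]|\le3\gamma$ for all $\theta$. Then
$$\mathbb E_a[(Y-h)U_a]\ge \mathbb E_a(\eta_a-h)^2/G-12\gamma.$$

**Proof.** We have $\eta_a=\phi(U_a)$ for a nondecreasing $G$-Lipschitz $\phi$ on $[0,1]$. Extend $\phi$ by linear pieces to $[-1,2]$, with $\phi(-1)=0$ and $\phi(2)=1$. It keeps both properties. Let $\psi(v)=\min\phi^{-1}(v)$. Then, pointwise,
$$(\eta_a-h)(U_a-\psi(h))\ge(\eta_a-h)^2/G.$$
Since $\psi$ is nondecreasing with values in $[-1,2]$, the function $\psi(h)$ is a combination of thresholds of $h$, including the constant 1, with total absolute weight at most 4. Hence $|\mathbb E_a[(\eta_a-h)\psi(h)]|\le12\gamma$. Taking expectations proves the claim. ∎

### 3.3 Generalization Across Groups

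When $m<d$, the vector $\hat w$ can overfit any one group completely. It cannot overfit many groups at once.

**Lemma 3.** Fix scores $h_a$ with values in $[0,1]$, and draw a new batch from each group. Suppose that $m_0\gamma^2\ge C\log(3km)$. With probability at least $1-\delta'$, for every $\hat w$, at most
$$\frac{C\,(d\log(3km)+\log(1/\delta'))}{m_0\gamma^2}$$
groups have a threshold $\theta_a$ with $(\hat{\mathbb E}_a-\mathbb E_a)[(Y-h_a)\mathbb I(\langle\hat w,X\rangle\ge\theta_a)]>\gamma$.

**Proof.** Fix $j\le k$ groups. If all of them deviate, then the average over their $jm_0$ independent examples deviates by more than $\gamma$. The indicators involved are homogeneous halfspaces in dimension $d+j$. Symmetrization, which needs only independence, together with Sauer's lemma and Hoeffding's inequality, bounds the probability by
$$2(2jm_0+1)^{d+j}e^{-jm_0\gamma^2/32}.$$
There are at most $k^j$ choices of groups. By the condition on $m_0$, the total is at most $2(3km)^de^{-jm_0\gamma^2/64}$. This is at most $\delta'$ when $j$ is the least integer exceeding the stated bound. ∎

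### 3.4 Equalized Odds Regret Bounds

**Theorem 2** (Reaching a Target). Suppose that $m\ge C\gamma^{-4}\Lambda$, and fix $z\in[0,1]^2$. With probability at least $1-\delta$:

1. every retired group has rates within $\varepsilon$ of $z$;
2. if $z$ is within $\varepsilon/4$ of $\bigcap_aH_a^*$, then all but at most $C\gamma^{-6}d\Lambda/m$ groups retire.

**Proof.** In each round, the scores are independent of the new batches. By the VC inequality for thresholds, Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta/2$. In every round and group, the empirical means of
$$\mathbb I(h_a\ge\theta,\,Y=y),\qquad (Y-h_a)\mathbb I(h_a\ge\theta),\qquad (Y-h_a)U_a$$
are within $\gamma$ of their expectations, for all $\theta$ and $y$. Assume this, and assume that Lemma 3 holds in each round with $\delta'=\delta/(2T)$.

The empirical rates of every mixture of thresholds of $h_a$ are then accurate to $2\gamma/p_0\le\varepsilon/4$. This proves the first claim.

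For the second claim, we begin by showing that (2) is always feasible. Consider a group in the pooling step. It did not retire, so $z$ is more than $\varepsilon/2$ from $H_a(h_a)$. Some point of $H_a^*$ is therefore more than $\varepsilon/4$ from $H_a(h_a)$. By Lemma 1,
$$\mathbb E_a(\eta_a-h_a)^2\ge(p_0\varepsilon/4)^2=16G\gamma.$$
The calibration step found nothing, so Lemma 2 applies. It gives $\mathbb E_a[(Y-h_a)U_a]\ge4\gamma$, and the empirical mean is at least $3\gamma$. A sufficiently large multiple of $(w,(\tau_a,\rho_a)_a)$ thus satisfies (2) for all pooled groups together.

Call an update *sound* if $\mathbb E_a[(Y-h_a)g_a]\ge\gamma$. A sound update decreases $\mathbb E_a(\eta_a-h_a)^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$. This quantity starts at most $1/4$, so a group whose updates are all sound retires within $T$ rounds. Calibration updates are always sound. By Lemma 3, at most $Cd\Lambda/(m_0\gamma^2)$ pooled updates per round are unsound. Summing over the $T$ rounds gives the bound. ∎

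**Theorem 3** (Equalized Odds Regret Bound). Let $D$ have a $G$-regular shared index and base rates in $[p_0,1-p_0]$. Suppose that $m\ge C\gamma^{-4}\Lambda$, and let $E=C\gamma^{-6}d\Lambda/m$. Given $G,p_0,\varepsilon,\delta$ and $c$, a polynomial-time algorithm returns a classifier $\hat Y$ and a point $\hat z$ such that, with probability at least $1-\delta$:

1. the rates of $\hat Y$ are within $\varepsilon$ of $\hat z$ in all groups outside an explicit list of at most $E$;
2. $L(\hat z)\le\mathrm{er}^{\mathrm{EO},*}+\varepsilon$ and $\mathrm{er}[\hat Y]\le\mathrm{er}^{\mathrm{EO},*}+2\varepsilon+E/k$.

**Proof.** Run the procedure for all $O(\varepsilon^{-2})$ targets in a grid of spacing at most $\varepsilon/2$. Since $m\ge1/\varepsilon$, a union bound over targets changes $\Lambda$ by only a constant factor. The sample also estimates $p$, and hence $L$, to within $\varepsilon/4$.

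Among the targets whose runs leave at most $E$ groups unretired, let $\hat z$ minimize the estimate of $L$. Use the classifiers from that run, with a constant classifier for the unretired groups. By Theorem 2, a grid point within $\varepsilon/4$ of the optimal rates is among the candidates. Hence $L(\hat z)\le\mathrm{er}^{\mathrm{EO},*}+3\varepsilon/4$. Relative to $L(\hat z)$, the retired groups add at most $\varepsilon$ to the error and the others add at most $E/k$. ∎

In particular, $\tilde O(d+k)\cdot\mathrm{poly}(G/(p_0\varepsilon))$ examples in total give regret at most $3\varepsilon$ with at most $\varepsilon k$ exceptional groups. There are no exceptions once $m>C\gamma^{-6}d\Lambda$.

The order $d/m$ is necessary, regardless of computation. Let each of $\min(k,\lfloor(d-1)/(8m)\rfloor)$ groups be uniform on its own $8m$ standard basis vectors, a random half of which are positive. In any other groups, let $X$ be $Y$ times the last basis vector. This distribution is 1-regular and has $\mathrm{er}^{\mathrm{EO},*}=0$. In each special group, at least $7/8$ of the points are unseen, and each of these is positive with posterior probability in $[3/7,4/7]$. Every learner therefore has expected misclassification rate at least $3/8$ in each special group.

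## 4 Hardness of Learning Optimal Scores

Following Kearns and Valiant [23], our examples encrypt their own labels. Each example is the coefficient vector of a low-degree polynomial, and the shared index evaluates that polynomial at a secret key. As in [11, 14, 26], low degree is possible because random inner products usually lie in a short interval. Occasionally one falls outside, and the polynomial gives a meaningless answer.

A group in which this happens must have labels independent of its features, so that a constant link describes it. However, the reduction does not know the key and cannot recognize these groups. We therefore arrange that any such failure hides all the labels of the group, even from someone who holds the key.

The ingredients are key-dependent encryption [6], conditional disclosure of secrets [3, 16], and additive sharing of affine functions [17]. Delivering shares through key-dependent ciphertexts is an idea from [5, 7]. Here the condition for disclosure concerns the very ciphertexts which deliver the shares. A local generator makes this possible, because it lets a few ciphertexts carry many shares at a constant-factor cost in degree.

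### 4.1 Parameters

Fix $\zeta\in(0,1/2]$ and let $\beta=1-\zeta/6$. For large $d$, put
$$n=\lfloor(\log d)^{1/\beta}\rfloor,\qquad m=2^{\lceil n^{1-\zeta}\rceil},\qquad r=m^2,$$
$$W=\lceil n^{1-\zeta/3}\rceil,\qquad Q=\lceil\log n\rceil+3,\qquad \Delta=2\kappa WQ+2W+1.$$
Then $\log d\le n\le(\log d)^{12/11}$ and $2^{(\log d)^{1-\zeta}}\le m\le d$.

There are at most $(n+1)^\Delta\le d$ multilinear monomials of degree at most $\Delta$ in $t\in\{\pm1\}^n$. We identify a polynomial $x$ of this degree with its coefficient vector, padded with zeros to lie in $\mathbb R^d$. For a key $s$, let $w_s$ list the values of the monomials at $s$. Then
$$\langle w_s,x\rangle=x(s).$$

*Efficient* means computable by randomized circuits of size $\mathrm{poly}(d)$, and *negligible* means $d^{-\omega(1)}$. For a learner, efficiency includes evaluating its hypothesis. Since $\mathrm{poly}(d)=2^{O(n^\beta)}$ and $(\log r)^2\ge n$, both assumptions give negligible advantage against efficient tests. We condition all LWE errors on $|e|\le1/8$. For $\mathrm{poly}(d)$ samples, this changes the distribution negligibly.

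### 4.2 An Encoder That Erases Its Failures

An *encoder* is built from $nr$ samples, either LWE or uniform, without using $s$.

**Step 1: seeds.** Draw uniform seeds $K_{i,+},K_{i,-}\in\{0,1\}^r$ for $i\in[n]$. For each $i$ and each bit position, let $k_+$ and $k_-$ be the two seed bits. Take a new sample $(u',b')$ and form the ciphertext
$$u=u'-\frac{k_+-k_-}{4}\,\mathbf e_i,\qquad b=b'+\frac{k_++k_-}{4}\pmod 1,$$
where $\mathbf e_i$ is the $i$th basis vector. For an LWE sample, $u$ is uniform and
$$b\equiv\langle u,s\rangle+e+k_{s_i}/2\pmod1.\tag{3}$$
Given $s$, the law of the ciphertexts thus depends only on the *selected* seeds $K_{i,s_i}$.

Represent $u$ in $[-1/2,1/2)^n$ and expand it as $\sum_{q\ge1}2^{-q-1}g^{(q)}$, with $g^{(q)}\in\{\pm1\}^n$. Keep only the first $Q$ sign vectors and the first $Q$ bits of $b$. Computing these requires only $Q$ bits of each coordinate of the sample. List the sign vectors kept from all ciphertexts as $g_1,\dots,g_N$, where $N=nrQ$. Call the encoder *good* for $s$ if
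$$|\langle g_l,s\rangle|\le W\quad\text{for all }l\in[N],$$
and *bad* otherwise.

**Step 2: masks.** Let $F=(2n)!$. For each $l\in[N]$ and $j\in[n]\times[4m]$, draw a mask $\mu_{l,j}$ uniformly from $[2^n]$. For each such pair and each integer $v$ with $|v|\le W$, draw $\alpha_{l,j,v}$ uniformly from $[2^{n^2}]$. Define the affine form
$$\lambda_{l,j,v}(t)=F\mu_{l,j}+\alpha_{l,j,v}\big(\langle g_l,t\rangle-v\big).$$
Split each form into shares as follows, omitting its subscripts. Draw $R_1,\dots,R_{n-1}$ uniformly from $[2^{2n^2}]$, and set
$$R_n=F\mu-\alpha v-\sum_{i<n}R_i,\qquad M_{i,\pm}=R_i\pm\alpha\,(g_l)_i.$$
Then $\lambda(t)=\sum_iM_{i,t_i}$ for every $t\in\{\pm1\}^n$.

For each $i$ and each sign, concatenate the shares $M_{i,\pm}$ of all forms, written in two's complement with a fixed width $O(n^2)$. This string has length $rm\cdot\mathrm{poly}(n)\le r^2$. Let $S_{i,\pm}$ be its XOR with a prefix of $\Gamma(K_{i,\pm})$. The *public part* of the encoder consists of the truncated ciphertexts and the strings $S_{i,\pm}$.

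**Lemma 4.** From the public part, one can efficiently compute polynomials $\tilde\mu_{l,j}$ of degree at most $\Delta$, with coefficients of $\mathrm{poly}(n)$ bits. If the encoder is built from LWE samples with key $s$, then it is good with probability at least $1-1/m$. Whenever it is good, $\tilde\mu_{l,j}(s)=\mu_{l,j}$ for all $l$ and $j$.

**Proof.** The vectors $g_l$ are uniform and independent of $s$. By Hoeffding's inequality, the encoder is bad with probability at most $2Ne^{-W^2/(2n)}$. This is at most $1/m$, since $W^2/n\ge n^{1-2\zeta/3}$ and $\log(Nm)=O(n^{1-\zeta})$.

Truncating a ciphertext changes $b-\langle u,s\rangle$ by at most $n2^{-Q-1}+2^{-Q}<1/8$. Since $|e|\le1/8$, equation (3) shows that rounding to the nearer of $0$ and $1/2$ modulo 1 recovers the selected seed bit. That bit is therefore a known function of the $Q$ integers $\langle g^{(q)},s\rangle$. Interpolate this function on $\{-W,\dots,W\}^Q$, and substitute $\langle g^{(q)},t\rangle$ for its arguments. The result has degree at most $2WQ$, and it equals the selected bit at $t=s$ when the encoder is good.

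Each bit of $\Gamma(K_{i,s_i})$ is a polynomial of degree at most $\kappa$ in the selected seed bits. The corresponding bit of $S_{i,s_i}$ is a known affine function of $s_i$. Their XOR is thus represented in degree at most $2\kappa WQ+1$. Shares are linear in their bits. Summing over $i$ gives polynomials $\tilde\lambda_{l,j,v}$ of this degree, with $\tilde\lambda_{l,j,v}(s)=\lambda_{l,j,v}(s)$ for a good encoder.

Let $I_v$ be the degree-$2W$ Lagrange polynomial which indicates $v$ on $\{-W,\dots,W\}$. Set
$$\tilde\mu_{l,j}(t)=\frac1F\sum_{|v|\le W}I_v(\langle g_l,t\rangle)\,\tilde\lambda_{l,j,v}(t).$$
For a good encoder, only the term $v=\langle g_l,s\rangle$ survives at $t=s$, and it equals $\mu_{l,j}$.

We reduce all polynomials using $t_i^2=1$. Each $I_v$ is integer-valued on the integers. On the cube, every polynomial above therefore takes values in $F^{-1}\mathbb Z$ of magnitude $2^{\mathrm{poly}(n)}$. Its coefficients are signed averages of these $2^n$ values, so they have $\mathrm{poly}(n)$ bits. Each interpolation has $(2W+1)^Q\le d$ terms, and the whole computation takes $\mathrm{poly}(d)$ time. ∎

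**Step 3: encoding a bit.** To encode $\sigma\in\{0,1\}$, draw a fresh set $J\subset[n]\times[4m]$ by choosing one element uniformly from each of the $n$ rows. Output the polynomial
$$x(t)=V-\sum_{l}\sum_{j\in J}\tilde\mu_{l,j}(t),\qquad\text{where}\quad V=\sigma+\sum_{l}\sum_{j\in J}\mu_{l,j}.$$
By Lemma 4, every encoding by a good encoder built from LWE samples satisfies
$$x(s)=\sigma.\tag{4}$$

### 4.3 Secrecy

**Lemma 5.** Fix $\mathrm{poly}(d)$ lists, each of at most $2m$ bits, and build a separate encoder for each list. Consider two experiments.

- *Real:* all samples are LWE samples with one uniform key $s$. Good encoders encode their lists, and bad encoders encode zeros instead.
- *Ideal:* all samples are uniform, and every encoder encodes zeros.

Under Assumptions 1 and 2, an efficient test which sees the lists, the public parts and the encodings distinguishes the experiments with negligible advantage.

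**Proof.** An encoding is an efficient function of the public part and $(J,V)$, so we may give the test these pairs instead.We first make an observation. Suppose that, for some $l$, the masks $(\mu_{l,j})_j$ of an encoder are uniform and independent of its public part and its other masks. Each set $J$ meets the encoder's other sets in a given row with probability at most $1/2$, independently across rows. Except with probability $2m2^{-n}$, every set therefore contains an element $j$ which is in no other set. Adding $\sigma$ to the corresponding $V$ is then the same as adding it to $\mu_{l,j}$. This changes the law of that mask by at most $2^{-n}$ in total variation. Hence replacing all encoded bits by zeros changes the encoder's output by at most $4m2^{-n}$.

We now pass from Real to Ideal in three steps.

*First, let the bad encoders encode their lists too.* Condition on $s$, the ciphertexts and the selected seeds. This fixes which encoders are bad. By (3), the unselected seeds are still independent and uniform. They enter only through $\Gamma$. By Assumption 2 and a hybrid argument, we may replace their images by uniform strings in both experiments under comparison. The strings $S_{i,-s_i}$ then become uniform and independent of everything else.

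The rest of the public part is determined by the selected shares. For each form, the first $n-1$ selected shares are uniform variables on $[2^{2n^2}]$, shifted by at most $2^{n^2}$. The sum of all $n$ is $\lambda_{l,j,v}(s)$. Up to total variation $n2^{-n^2}$, these shares can therefore be generated from $\lambda_{l,j,v}(s)$ alone.

In a bad encoder, choose $l$ with $|\langle g_l,s\rangle|>W$. For every $|v|\le W$, the integer $y=\langle g_l,s\rangle-v$ satisfies $0<|y|\le2n$, and so divides $F$. Thus
$$\lambda_{l,j,v}(s)=y\,\big(\alpha_{l,j,v}+F\mu_{l,j}/y\big).$$
For every value of the mask, this is within total variation $F2^{n-n^2}\le2^{-n}$ of $y\,\alpha_{l,j,v}$. After making this replacement for all $j$ and $v$, the public part no longer involves $(\mu_{l,j})_j$, and the observation applies. There are $\mathrm{poly}(d)$ replacements in all, so their total cost is negligible.

*Second, replace the LWE samples by uniform ones.* Every encoder now encodes its list. The experiment is therefore an efficient function of the samples which does not use $s$, and Assumption 1 applies.

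*Third, replace all encoded bits by zeros.* The ciphertexts are now uniform and independent of all seeds. By Assumption 2, we may replace all images of $\Gamma$ by uniform strings in both experiments under comparison. The public parts become independent of all masks, and the observation applies again. ∎

### 4.4 Lower Bounds for Accuracy, AUC and Surrogate Regret

**Theorem 4** (Hardness without the Fairness Constraint). Suppose that Assumptions 1 and 2 hold. Fix $\zeta\in(0,1/2]$, $\nu\in[0,1/2)$ and any $k=k(d)\le\mathrm{poly}(d)$. For all large $d$, there are a group size $m\ge2^{(\log d)^{1-\zeta}}$ and a random $k$-group distribution $D$ with the following properties.

1. $D$ always has a 1-regular shared index, base rates $1/2$, and coordinates of $\mathrm{polylog}(d)$ bits. If $\nu>0$, it has the form (1), with logits bounded in terms of $\nu$.
2. Each group, with probability at least $1-1/m$, has Bayes misclassification rate $\nu$ and optimal AUC $1-\nu$.
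3. Every efficient learner given $m$ examples per group has expected misclassification rate at least $1/2-d^{-\omega(1)}$. Its expected AUC, averaged over groups, is at most $1/2+d^{-\omega(1)}$.
4. For every $\lambda$-strongly proper composite loss, the learner's expected regret, averaged over groups, is at least $\lambda\big((1/2-\nu)^2-o(1)\big)/32$.

**Proof.** Draw $s$, and build one encoder from LWE samples for each group. Fixing these encoders defines $D$ as follows. To draw an example, draw a uniform bit $\sigma$ and flip it with probability $\nu$ to obtain $Y$. Let $X$ be a fresh encoding of $\sigma$ if the group's encoder is good, and of $0$ if it is bad. Given $D$, the examples of a group are independent and identically distributed.

In a good group, (4) gives $\langle w_s,X\rangle=\sigma$, so
$$\eta_a(X)=\nu+(1-2\nu)\langle w_s,X\rangle.$$
In a bad group, $\eta_a\equiv1/2$. Both cases are 1-regular. For $\nu>0$, they have the form (1) with $\beta_a=-\alpha_a/2$, where $\alpha_a=2\ln((1-\nu)/\nu)$ in good groups and $\alpha_a=0$ in bad ones. With Lemma 4, this proves the first two claims.

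Consider a test which trains the learner and evaluates it on one or two new examples from a uniformly random group. The bits $\sigma$ and the labels are drawn independently of the encoders, so we may condition on them and apply Lemma 5. In the Ideal experiment, the new labels are fair coins, independent of the training data and the new features. The misclassification probability there is exactly $1/2$. For two new examples $(X,Y)$ and $(X',Y')$ and the learned score $f_a$, the statistic
$$4Y(1-Y')\Big(\mathbb I\big(f_a(X)>f_a(X')\big)+\tfrac12\mathbb I\big(f_a(X)=f_a(X')\big)\Big)$$
has mean $1/2$ in the Ideal experiment. In the Real experiment, its mean is the expected average AUC. This proves the third claim.

The expected average AUC regret is thus at least $1/2-\nu-o(1)$. The last claim follows from Theorem 1 with $p_a=1/2$ and Jensen's inequality. ∎

Theorems 3 and 4 concern the same model and apply at the same sample sizes, for example with $k=d^2$ and $m$ as above. They are compatible because, in the hard instances, a single bad group forces every exact equalized odds classifier down to chance.

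### 4.5 Necessity of Regular Links

With irregular links, we can place hidden signal in every group and so defeat the fair learner as well.

**Theorem 5** (Hardness for Arbitrary Monotone Links). Suppose that Assumptions 1 and 2 hold, and let $\zeta,k,m$ be as in Theorem 4. For all large $d$, there is a random distribution with a shared index, equal base rates in $[1/2,4/5]$, and coordinates of $\mathrm{polylog}(d)$ bits, with the following property. Every efficient learner given $m$ examples per group has expected equalized odds regret at least $(\log d)^{-2}$ at cost $c=1/2$. This holds even if its output may violate equalized odds.

**Proof.** Give each group $n$ encoders, called levels, all built from LWE samples with the same key $s$. For each encoder define
$$P(t)=\sum_l\prod_{|v|\le W}\big(\langle g_l,t\rangle-v\big)^2.$$
This polynomial is efficiently computable from the public part and has degree $4W+2\le\Delta$. We have $P(s)=0$ for a good encoder and $P(s)\ge1$ for a bad one. Fix an integer $B=2^{\mathrm{poly}(n)}\ge3$ which exceeds $P$ and $|x|$ on the cube, for all encoders and encodings $x$.

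Let $\pi=1-1/(2n)$ and $c_i=\pi^{n-i}$, so that $1/2\le c_0<c_1<\dots<c_n=1$. To draw an example, choose a uniform level $i\in[n]$ and a bit $\sigma$ with mean $\pi$. Let $Y$ be $\sigma$ times an independent bit with mean $c_i$. Let $x$ encode $\sigma$ at level $i$ if that level is good, and encode $0$ otherwise. With that level's $P$, the feature vector is the polynomial
$$X=B^{3i}(x+2BP).$$

There are three cases:

- at a good level with $\sigma=0$, the index $X(s)$ is $0$ and $Y=0$;
- at a good level with $\sigma=1$, the index is $B^{3i}$ and $Y$ has mean $c_i$;
- at a bad level, the index lies in $(B^{3i},B^{3i+3})$, and $Y$ is independent of $X$ with mean $\pi c_i=c_{i-1}$.

Within a group, each level is either good or bad. Hence $\eta_a$ is a nondecreasing function of $\langle w_s,X\rangle$. Every group has base rate
$$p=\frac1n\sum_{i=1}^nc_{i-1}\in\big[\tfrac12,\ 2(1-e^{-1/2})\big]\subset\big[\tfrac12,\tfrac45\big].$$

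In the Ideal experiment, a new label has mean $c_{i-1}\ge1/2$ given its level, its features and the training data. No learner there does better than always predicting 1. By Lemma 5, every efficient learner has expected error at least $(1-p)/2-d^{-\omega(1)}$ in the Real experiment.

On the other hand, encoders are independent given $s$. Except with the negligible probability $k2^nm^{-n/2}$, each group $a$ has $n_a\ge n/2$ good levels. In that case, predict $0$ with probability $n/(2n_a)$ when the index is zero, and predict $1$ otherwise. In every group, this classifier rejects mass exactly $1/(4n)$, all of it negative. Since the base rates agree, it satisfies equalized odds, and its error is $(1-p)/2-1/(8n)$.

The expected regret is therefore at least $1/(8n)-d^{-\omega(1)}$, which exceeds $(\log d)^{-2}$ for large $d$. ∎

Take $k=d^2$ and $\varepsilon=\delta=(\log d)^{-3}$. Theorem 5 then shows that, under our assumptions, no version of Theorem 3 with polynomial dependence on $1/\varepsilon$ holds for all monotone links.

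## 5 Future Directions

For regular links and fixed accuracy, applying Theorem 3 to each group separately solves the unconstrained problem with $\tilde O(d)$ examples per group. Theorem 4 conditionally rules out $2^{(\log d)^{1-\zeta}}$. We do not know whether efficient pooling is possible in between, for instance with $\sqrt d$ examples per group, or whether Assumption 2 can be removed.

We have not optimized the dependence of Theorem 3 on $G$ and $\varepsilon$. Theorem 5 also leaves open whether, for arbitrary monotone links and small groups, equalized odds can be learned in polynomial time at each fixed accuracy.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

[2] S. Agarwal. Surrogate regret bounds for the area under the ROC curve via strongly proper losses. In *COLT*, 2013.

[3] W. Aiello, Y. Ishai, and O. Reingold. Priced oblivious transfer: How to sell digital goods. In *EUROCRYPT*, 2001.

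[4] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

[5] B. Applebaum. Key-dependent message security: Generic amplification and completeness. In *EUROCRYPT*, 2011.

[6] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*, 2009.

[7] B. Barak, I. Haitner, D. Hofheinz, and Y. Ishai. Bounded key-dependent message security. In *EUROCRYPT*, 2010.

[8] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[9] W. Brown. Surrogate regret bounds for equalized odds. Manuscript.

[10] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In *NeurIPS*, 2020.

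[11] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[12] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[13] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

[14] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022. arXiv:2207.14266.

[15] C. Dwork, N. Immorlica, A. T. Kalai, and M. Leiserson. Decoupled classifiers for group-fair and efficient machine learning. In *Conference on Fairness, Accountability and Transparency*, 2018.

[16] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60, 2000.

[17] N. Gilboa. Two party RSA key generation. In *CRYPTO*, 1999.

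[18] O. Goldreich. Candidate one-way functions based on expander graphs. *Electronic Colloquium on Computational Complexity*, 2000.

[19] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS*, 2023.

[20] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NIPS*, 2016.

[21] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

[22] A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

[23] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

[24] C. F. Manski. Semiparametric analysis of random effects linear models from binary panel data. *Econometrica*, 55, 1987.

[25] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56, 2009.

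[26] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

[27] B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In *COLT*, 2017.
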